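# TODD'S LOW-COMPLEXITY ALGORITHM NEEDS AT MOST ONE CORRECTOR STEP PER PREDICTOR STEP: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd and Vial proved that Todd's low-complexity algorithm for linear programming, with step length .2 and threshold .25 or .3, takes at most three centering steps after an affine-scaling step before it takes the next one. We give a short proof that treats both kinds of step with a single inequality. For the same parameters it reduces the bound from three to one, which is best possible.

**Key Words:** linear programming, affine scaling, centering, predictor-corrector method.

## 1 Introduction

Several interior-point methods for linear programming combine steps that lower the cost with steps that restore centrality. Examples are the primal method of Barnes, Chopra and Jensen [1] and the primal-dual predictor-corrector method of Mizuno, Todd and Ye [3]. Todd's low-complexity algorithm [5] also has two kinds of step, but it prescribes no order for them. It moves along the constant-cost centering direction if the norm of that direction reaches a threshold, and along Dikin's affine-scaling direction [2] otherwise.

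Todd and Vial [6, Theorem 1] showed that a predictor-corrector pattern emerges anyway. With step length .2 and threshold .25 or .3, once an affine-scaling step has been taken there are never more than three centering steps in a row. Their proof, the only one we know of, goes through the proximity measure of Roos and Vial [4], which depends on a barrier parameter. It uses four propositions. These bound the change in the measure under an arbitrary step, express the norm of the centering direction as an infimum of the measure over the parameter, analyze a partial Newton step, and supply a limiting argument for the case where the infimum is not attained.

Here we regard the norm of the centering direction as the distance from the vector of ones to a linear subspace. No barrier parameter is then needed, the exceptional case disappears, and one inequality covers both kinds of step. The affine-scaling direction lies *in* this subspace, so it disturbs centrality much less than an arbitrary direction can. As a result, for the same parameters, one centering step is enough.

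Two ideas are borrowed. From the quadratic convergence proof of Roos and Vial [4] we take the device of bounding a least-squares residual at the new point by a trial vector built at the old one, together with the cancellation $(1+h)(1-h)=1-h^2$. Also, the principle that a predictor step from a central point causes only a second-order error is familiar, for instance from [3]. Our contribution is the choice of a trial vector that produces this cancellation for both of Todd's steps. No result from these papers is assumed below.

The inequality is proved in section 2 and the theorem in section 3. Section 4, which the proof does not need, shows that the bound of one is attained.

## 2 A Preliminary Result

The problem to be solved is

$$
(\mathrm P)\qquad \min\{c^Tx : Ax=b,\ x\ge 0\},
$$

with $A$ an $m\times n$ matrix. We suppose that $c$ is not in the range of $A^T$, since otherwise the cost is constant and the affine-scaling step is undefined. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm and its operator norm.

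Let $x$ be strictly feasible, meaning that $Ax=b$ and $x>0$. Following [6], put $X=\operatorname{diag}(x)$ and $\bar c=Xc$, and let a subscript $p$ indicate orthogonal projection onto the null space of $AX$. The *affine-scaling direction* is $-\bar c_p\ne0$. The *constant-cost centering direction* is

$$
\bar d_\alpha:=e_p-\alpha\bar c_p ,
$$

where $\alpha\in\mathbb R$ minimizes the norm of this vector, or equivalently makes it orthogonal to $\bar c_p$. We set $\delta(x):=\|\bar d_\alpha\|$.

Let $L$ be the subspace spanned by $c$ and the columns of $A^T$. It does not depend on $x$. Both $\bar c-\bar c_p$ and $e-e_p$ lie in the range of $XA^T$. Hence $XL$ is spanned by that range and $\bar c_p$, and

$$
\bar c_p\in XL,\qquad e-\bar d_\alpha=(e-e_p)+\alpha\bar c_p\in XL. \tag{1}
$$

The vector $\bar d_\alpha$ is orthogonal to the range of $XA^T$ and to $\bar c_p$, and so to $XL$. Therefore

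$$
\delta(x)=\operatorname{dist}(e,XL). \tag{2}
$$

This is a parameter-free form of [6, Proposition 3(a)].

**Proposition 1** *Let $x$ be strictly feasible, and let $AXh=0$ and $\|h\|=\gamma<1$. Then $x^+:=x+Xh$ is strictly feasible and*

$$
\delta(x^+)\le\gamma^2+(1+\gamma)\operatorname{dist}(e-h,XL). \tag{3}
$$

**Proof:** We have $Ax^+=b$ and $x^+=X(e+h)>0$. Let $H=\operatorname{diag}(h)$, so that $\|H\|\le\gamma$ and $X^+:=\operatorname{diag}(x^+)=(I+H)X$. Choose $z\in L$ with $Xz$ nearest to $e-h$, and put $r:=e-h-Xz$. Then

$$
e-X^+z=e-(I+H)(e-h-r)=Hh+(I+H)r .
$$

By (2) at $x^+$, we get $\delta(x^+)\le\|e-X^+z\|\le\gamma^2+(1+\gamma)\|r\|$. □

## 3 Application to Todd's Algorithm

The algorithm has a step length $\gamma$ and a threshold $\Delta$. It moves from a strictly feasible $x$ to $x+Xh$, where

$$
h=\begin{cases}
-\gamma\,\bar c_p/\|\bar c_p\| & \text{if }\delta(x)<\Delta\quad\text{(affine-scaling step)},\\[3pt]
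\ \ \gamma\,\bar d_\alpha/\|\bar d_\alpha\| & \text{if }\delta(x)\ge\Delta\quad\text{(constant-cost centering step)}.
\end{cases}
$$

The following result contains Theorem 1 of [6].

**Theorem 1** *Let $\gamma=.2$ and $.2\le\Delta\le.34$; in particular, $\Delta$ may be $.25$ or $.3$. After any affine-scaling step, the algorithm takes at most one constant-cost centering step and then takes an affine-scaling step again.*

**Proof:** We first use (1) and (2) to bound the distance in (3).

- For an affine-scaling step, $h\in XL$, so $\operatorname{dist}(e-h,XL)=\delta(x)$.
- For a centering step, $e-\bar d_\alpha\in XL$ and $\delta(x)\ge\Delta\ge\gamma$, so $\operatorname{dist}(e-h,XL)\le\|\bar d_\alpha-h\|=\delta(x)-\gamma$.

Now let an affine-scaling step lead from $x$ to $x^+$. Since $\delta(x)<\Delta$, (3) gives

$$
\delta(x^+)<.04+1.2\Delta .
$$

If the step from $x^+$ is an affine-scaling step, we are done. If it is a centering step, leading to $x^{++}$, then (3) gives

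$$
\delta(x^{++})\le .04+1.2\,\bigl(\delta(x^+)-.2\bigr)<1.44\Delta-.152<\Delta ,
$$

where the last inequality holds because $.44\Delta\le.1496$. So the step from $x^{++}$ is an affine-scaling step. □

For $\Delta=.3$ the bounds on $\delta(x^+)$ and $\delta(x^{++})$ are $.4$ and $.28$. For $\Delta=.25$ they are $.34$ and $.208$.

The improvement from three steps to one comes entirely from the predictor. For a centering step, (3) gives $(1+\gamma)\delta(x)-\gamma$, exactly the bound of [6, Proposition 5]. For an affine-scaling step, the estimate used in [6] holds for every direction and amounts to $(1+\gamma)\delta(x)+\gamma$, whereas (3) gives $(1+\gamma)\delta(x)+\gamma^2$.

Proposition 1 also applies to variants that use full centering steps. If $\delta(x)<1$ and $h=\bar d_\alpha$, the distance in (3) vanishes by (1), and we recover the quadratic estimate $\delta(x^+)\le\delta(x)^2$ of Roos–Vial type. One variant in [6, section 3] takes an affine-scaling step of length $.4$ when $\delta(x)<.0625$, and a full centering step when $.0625\le\delta(x)<.9$. After its affine-scaling step, (3) gives $\delta(x^+)<.16+1.4(.0625)<.25$. Since $(.25)^2=.0625$, one full centering step suffices here too, where the bound in [6] is two.

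## 4 Sharpness

Todd and Vial report that, in their experiments with thresholds .25 and .3, no centering step occurred after the initial phase. The next example shows that this cannot be guaranteed.

**Proposition 2** *Let $\gamma=.2$ and let $\Delta$ be $.25$ or $.3$. There is a problem (P) with bounded feasible region, and a strictly feasible starting point, for which the algorithm takes an affine-scaling step followed by a centering step.*

**Proof:** For $t>0$ consider

$$
\min\{x_1-x_2 : tx_1+tx_2+2x_3=2t+2,\ x\ge0\},
$$

whose feasible region is bounded. Here $L$ is the plane with normal $w=(1,1,-t)^T$. Thus $XL$ has normal $X^{-1}w$, and (2) gives

$$
\delta(x)^2=\frac{(x_1^{-1}+x_2^{-1}-tx_3^{-1})^2}{x_1^{-2}+x_2^{-2}+t^2x_3^{-2}} .
$$

Start at $x=e$. Since $Ac=0$ we have $\bar c_p=c$, so an affine-scaling step leads to $x^+=(1-\theta,1+\theta,1)^T$ with $\theta=\sqrt{.02}$. Now

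$$
\frac1{1-\theta}+\frac1{1+\theta}=\frac{2}{.98}>2.04,\qquad
\frac1{(1-\theta)^2}+\frac1{(1+\theta)^2}=\frac{2.04}{(.98)^2}<2.13 .
$$

Hence, for $0<t<2$,

$$
\delta(e)^2=\frac{(2-t)^2}{2+t^2},\qquad \delta(x^+)^2>\frac{(2.04-t)^2}{2.13+t^2}.
$$

For $\Delta=.25$ take $t=1.5$, which gives $\delta(e)^2<.059$ and $\delta(x^+)^2>.066$. For $\Delta=.3$ take $t=1.42$, which gives $\delta(e)^2<.084$ and $\delta(x^+)^2>.092$. In both cases $\delta(e)<\Delta<\delta(x^+)$. □
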